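# When Free Differential Privacy Survives a Leaking Hash Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu et al. showed that a cardinality estimate, computed securely from $m$ Flajolet–Martin sketches of a large set, is $(\varepsilon,\delta)$-differentially private without added noise. Their theorem requires a completely secret hash function. We show that much less secrecy is enough.

Model the hash function as random, let $\varepsilon\le1$, $\delta\le1/4$ and $L=\ln(1/\delta)$, and suppose that $m\ge CL^3/\varepsilon^2$. Then one release of the estimate is $(\varepsilon,\delta)$-differentially private for every set of $N\ge C\sqrt{mL}/\varepsilon$ elements, even if the adversary adaptively obtains the hash values of its target and of half of the set. More generally, we give a sufficient condition in terms of the number $u$ of elements whose hash values stay hidden. For $u\le N/2$, and outside extreme parameter ranges, this condition is also necessary up to a constant factor. The same condition gives distributional differential privacy when the hash function is entirely public, provided that $u$ records each keep one independent bit of uncertainty. The constants are absolute but not optimized.

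## 1 Introduction

In Private Distributed Cardinality Estimation (PDCE), several data parties want to count the distinct elements in the union of their sets. In the protocol of Hu et al. [8], each party builds $m$ Flajolet–Martin (FM) sketches. Secure computation merges them and reveals a single integer $Z$. The main finding of [8] (Theorem 4 and Section 5.2.4) is that $Z$ is differentially private once the cardinality $N$ exceeds a threshold $N_0$. For large $m$, the threshold they derive by composition is of order $\sqrt{mL}\,\ln(m/\delta)/\varepsilon$, where $L=\ln(1/\delta)$.

The weak point is the hash function. It must be secret, yet every data party must evaluate it. Keeping the key in a hardware module does not settle the matter, because a corrupted party can still hash inputs of its choice. Moreover, the hash values of the target alone destroy the privacy of the individual sketches (Section 5.1). An analysis that composes per-sketch guarantees therefore cannot cope with leakage.

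**Contributions.** We analyse $Z$ directly, for the unmodified protocol with a random hash function. Let $0<\varepsilon\le1$ and $0<\delta\le1/4$, and put

$$
\lambda=\frac mN,\qquad \Lambda=\ln\Big(e+\frac L\lambda\Big),\qquad \Delta=1+\lambda+\frac{L}{\sqrt\Lambda}.
$$

Our results are governed by the condition

$$
\lambda u\ \ge\ C_*\,\frac{L\,\Delta^2}{\varepsilon^2}, \tag{1}
$$

where $C_*$ is an absolute constant and $u\le N$ counts the elements that remain hidden.

- **Differential privacy under leakage.** If (1) holds, then $Z$ is $(\varepsilon,\delta)$-differentially private for worst-case data, against an adversary who adaptively learns all hash values except those of $u$ elements of the set (Theorem 2). For $m\ge CL^3/\varepsilon^2$, half of the set may leak and $N_0=O(\sqrt{mL}/\varepsilon)$. In this range we both weaken the hypothesis of [8] and remove the logarithmic factor from its threshold.

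- **A public hash function.** Under (1), an unbounded adversary may even see the whole hash function, provided that $u$ records each take one of two known values, independently and uniformly (Theorem 1). This guarantee is distributional. The adversary knows how many other records there are, so the exact count would have no privacy at all.

- **Matching lower bounds.** For $1\le u\le N/2$, condition (1) is necessary up to the value of $C_*$ (Theorem 3). This requires $\delta$ small, $N$ above a constant, $\varepsilon$ and $\lambda$ at least a small power of $\delta$, and sketches of width at least $\log_2N+\sqrt L$. Under the same restrictions on $\varepsilon,\delta,N$, and for $m\ge L$, we also show that $N=\Omega(\sqrt{mL}/\varepsilon)$ is necessary with no leakage at all.

## 2 Related Work

**Secret hash functions.** Choi et al. [4] proved that LogLog is private without noise. Smith, Song and Thakurta [11] obtained a threshold of order $\sqrt{mL}/\varepsilon$ for a variant of FM that stores maxima, with a floor on each register. Dickens, Thaler and Ting [6] treated all hash-based order-invariant sketches. These guarantees, like that of [8], assume that no hash value is known. The square-root order is thus not new in itself. What is new is that it survives leakage.

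**Known hash functions.** Desfontaines, Lochbihler and Basin [5] showed that an accurate mergeable sketch is not private against an adversary who sees both the sketch and the hash function, even for random data. Wang et al. [12] observed that a curious data party can attack the protocol of [8], and they repaired it by adding noise. Our results are consistent with both papers, since only $Z$ is released and something always remains hidden.

Privacy that comes from uncertainty about the data was formalized in [1, 2]. The closest precedent for our public-hash result is due to Liang et al. [9]. They proved distributional privacy of min-hash Jaccard estimation with public hash functions, for inputs of sufficiently high min-entropy. We study a different statistic and need only one bit per uncertain record.

**Techniques.** Röllin and Ross [10] used exchangeable pairs to bound the effect of a shift on an integer random variable in total variation. We use their idea with a move that changes many coordinates at once. To reach small $\delta$, we combine it with Fourier inversion and a moment inequality from [3].

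## 3 Preliminaries

We write $c,C$ for positive absolute constants that may change from line to line. They never depend on the tunable constants $C_2,C_*,c_*$. We write $\|X\|_r=(\mathbb E|X|^r)^{1/r}$.

### 3.1 FM Sketches

An FM sketch [7] has cells $0,\dots,w-1$. The hash function $H$ gives each element $y$ a *level* $\ell_j(y)\in\{0,\dots,w-1\}$ in sketch $j$. All levels are independent, and $\Pr[\ell_j(y)\ge k]=2^{-k}$ for $0\le k<w$. A set *occupies* the cells given by the levels of its elements.

Let $z_j(S)$ be the first cell of sketch $j$ that $S$ does not occupy, or $w$ if there is none. Put $Z(S)=\sum_{j=1}^m z_j(S)$. As in [8], we assume throughout that $w\ge\log_2N+4$.

### 3.2 Differential Privacy

We write $X\approx X'$ if $\Pr[X\in\mathcal S]\le e^\varepsilon\Pr[X'\in\mathcal S]+\delta$ for every event $\mathcal S$, and likewise with $X$ and $X'$ exchanged. This relation is preserved by post-processing and by taking the same mixture on both sides.

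### 3.3 Moment Inequalities

Let $M$ be a function of independent variables, and let $M^{(j)}$ be its value after the $j$th variable is resampled. Theorem 2 of [3] and Jensen's inequality give, for $r\ge2$,

$$
\|M-\mathbb EM\|_r^2\le16r\,\Big\|\sum_j(M-M^{(j)})^2\Big\|_{r/2}. \tag{2}
$$

If $S$ is a sum of independent variables with values in $[0,T]$, then for integers $k\ge1$,

$$
\|S\|_k\le\mathbb ES+kT. \tag{3}
$$

This follows by induction from $\mathbb ES^k\le\mathbb ES\cdot\mathbb E(S+T)^{k-1}$.

## 4 The Protocol and the Adversary

We analyse the ideal functionality of the protocol in [8]. It draws $H$ independently of the data and makes one release, the value of $Z$ on the union of the parties' sets. Data parties follow the protocol. Throughout, $D$ is a set of $N$ elements and $x\notin D$ is a fixed *target*. The release is either $Z(D)$ or $Z(D\cup\{x\})$.

**Definition 1 (leakage).** The adversary is computationally unbounded and knows $D$ and $x$. It receives the release and adaptively queries elements, obtaining all $m$ hash values of each. It may query at most $q$ elements of $D$, and any number of other elements, including $x$. The protocol is *$(\varepsilon,\delta)$-differentially private at cardinality $N$ under $q$ leaks* if the adversary's two views satisfy $\approx$ for all such $D$, $x$ and adversaries.

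Queries made before the release are a special case. The model of [8] allows no queries.

**Definition 2 (ambiguity).** Fix a set $K$ of $N-u$ elements and $2u$ distinct *candidates* $y_i^0,y_i^1$ outside $K$, with all of these elements different from $x$. For uniform $\sigma\in\{0,1\}^u$, the random set

$$
D(\sigma)=K\cup\{y_i^{\sigma_i}:1\le i\le u\}
$$

is *$u$-ambiguous*. So is any mixture of such random sets with the same $N$, $u$ and $x$.

This definition covers two natural cases.

- The set contains $u$ independent records of min-entropy at least one bit, whose supports are disjoint from each other, from the remaining fixed records and from $x$. Indeed, a distribution with all atoms at most $1/2$ is a mixture of uniform distributions on pairs.
- The set contains a uniform $k$-subset of a pool of $P$ elements that is disjoint from the remaining fixed records and from $x$. Pairing members with non-members at random gives $u=\min(k,P-k)$.

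## 5 Privacy Analysis

### 5.1 Intuition

The individual sketches cannot be released once the levels of $x$ are known. The equality $z_j=\ell_j(x)$ is impossible when $x$ is present. When $x$ is absent, it holds with probability at least $c/N$, independently for each $j$ (Lemma 1(a) below). Releasing $(z_1,\dots,z_m)$ therefore forces $\delta\ge1-e^{-c\lambda}$. This is essentially the attack of [5].

The sum behaves better. The target shifts it by $O(\Delta)$, while the hidden elements contribute a variance of order $\lambda u$. Condition (1) is what a Gaussian mechanism with this sensitivity and variance would require.

The difficulty is that, once $H$ is known, $Z$ is not a sum of independent terms. One hidden bit can affect many sketches, and the bits interact. We therefore flip a random set of bits and ask how likely this is to change $Z$ by exactly $a$. We show that this probability is almost the same for $a$ and $-a$, and almost independent of $H$ and $\sigma$. Privacy follows because the flip is reversible.

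### 5.2 A Single FM Sketch

Let $N\ge16$, and let $n$ be the integer with $N/16<2^n\le N/8$. A level equals $n$ with probability between $4/N$ and $8/N$. For $S'\subseteq S$, we call $S$ *flat over $S'$* if all levels in $S$ are below $n$ and $S'$ occupies every cell below $n$.

Given disjoint sets $K$ and $B$, we call $y\in B$ *exposed* if $K$ does not occupy its cell. Let $R$ be the number of exposed elements, and put

$$
\Gamma=z(K\cup B)-z(K),\qquad Q=R+\Gamma^2 .
$$

For $K\subseteq S\subseteq K\cup B$, the value $z(S)$ lies in $[z(K),z(K)+\Gamma]$ and is unaffected by unexposed elements. In particular, $Q=0$ if nothing is exposed.

**Lemma 1.** *There is an absolute constant $\alpha\in(0,1]$ such that the following hold.*

*(a) If $|S'|\ge N/4$ and $|S|\le2N$, then $S$ is flat over $S'$ with probability at least $c$.*

*(b) If $N/2\le|S|\le2N$, then $\mathbb Ee^{\alpha(z(S)-n)^2}\le C$.*

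*(c) If $|K|\ge N/2$ and $|K\cup B|\le2N$, then $\mathbb E[\mathbf 1\{y\text{ exposed}\}\,e^{2\alpha Q}]\le C/N$ for each $y\in B$.*

*Proof.* (a) All levels are below $n$ with probability at least $(1-2^{-n})^{2N}\ge4^{-32}$. Given this, $S'$ misses some cell below $n$ with probability at most

$$
\sum_{k<n}e^{-N2^{-k-3}}\le\sum_{i\ge1}e^{-2^i}<\tfrac12 .
$$

(c) Put $Y=N2^{-z(K)}$. Cell $k$ is missed by $K$ with probability at most $e^{-N2^{-k}/4}$. Hence, for $t\ge4$,

$$
\Pr[Y\ge t]\le\sum_{i\ge0}e^{-2^it/4}\le2e^{-t/4}.
$$

We also have $(n-z(K))_+^2\le Y$. Given the levels of $K$, each element of $B$ is exposed independently with probability at most $Y/N$. So the number $R'$ of exposed elements of $B\setminus\{y\}$ satisfies $\mathbb Ee^{\beta R'}\le\mathbb Ee^{2(e^\beta-1)Y}\le C$ for a small constant $\beta>0$.

Let $T$ be the largest $g\le w-n$ such that $(K\cup B)\setminus\{y\}$ misses at most one of the cells $n,\dots,n+g-1$. Then $z(K\cup B)\le n+T$. Cell $n+i$ has expected occupancy at most $32\cdot2^{-i}$. A union bound over the omitted cell and over occupants of the other cells gives

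$$
\Pr[T\ge g]\le g\,32^g\,2^{-(g-1)(g-2)/2}\le Ce^{-cg^2}.
$$

Thus $Q\le Q':=1+R'+2T^2+2Y$. By Hölder's inequality, $\mathbb Ee^{4\alpha Q'}\le C$ for small $\alpha$. Since $Q'$ does not involve the level of $y$, the expectation in (c) is at most $\mathbb E[Ye^{2\alpha Q'}]/N$. This is at most $C/N$ by Cauchy–Schwarz.

(b) With $Y$ and $T$ computed from $S$, the same tail bounds hold and $(z(S)-n)^2\le Y+T^2$. ∎

### 5.3 Multiple Sketches

In this subsection we assume (1) with $C_*$ large, and $u\le N/2$. We fix $K$ and the candidates of Definition 2, and let $B$ consist of the candidates and $x$.

Put $y=L/\lambda$. Since $\Lambda\le1+y$, we have $\Delta^2/(\lambda L)\ge1/y+y/(1+y)\ge1$. So $\Delta^2\ge\lambda L$, and (1) implies

$$
u\ge C_*L^2/\varepsilon^2,\qquad u\ge C_*\lambda,\qquad m\ge C_*L. \tag{4}
$$

We will often use $e^{-2L}=\delta^2\le\delta/4$.

#### 5.3.1 Isolating the Target

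Let $Q_0=C_1\ln(e+\lambda)$, where the absolute constant $C_1\ge2$ is chosen in the next proof. A sketch is *ordinary* if $x$ is not exposed in it and $Q\le Q_0$. Otherwise it is *exceptional*. An index $i$ is *frozen* if one of its candidates is exposed in some exceptional sketch, and *free* otherwise.

**Lemma 2.** *With probability at least $1-3\delta/4$, all of the following hold:*

1. *At least $cm$ sketches are ordinary.*
2. *At least $u/2$ indices are free.*
3. *$\sum_j\Gamma_j\mathbf 1\{x\text{ exposed in sketch }j\}\le C\Delta$.*

*Proof.* We show that each statement fails with probability at most $\delta/4$.

A sketch is ordinary if $K\cup B$ is flat over $K$. So statement 1 follows from Lemma 1(a), a Chernoff bound and (4).

The number of frozen indices is at most $\sum_jR_j\mathbf 1\{j\text{ exceptional}\}$. By Lemma 1(c),

$$
\mathbb Ee^{\alpha R\mathbf 1\{\text{exceptional}\}}\le1+\frac CN+\frac{Cu}{N}e^{-\alpha Q_0}.
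$$

Choose $C_1$ so that $C\lambda e^{-\alpha Q_0}\le\alpha/8$ for all $\lambda>0$. Then more than $u/2$ indices are frozen with probability at most $\exp(C\lambda+\alpha u/8-\alpha u/2)$. This is at most $\delta/4$ by (4).

For statement 3, put $\tau=2\sqrt{\alpha\Lambda}$, so that $\tau\Gamma\le\alpha\Gamma^2+\Lambda$. By Lemma 1(c), the moment generating function of the sum at $\tau$ is at most

$$
(1+Ce^\Lambda/N)^m\le e^{C(e\lambda+L)}.
$$

By Markov's inequality, the sum is at most $(C(e\lambda+L)+2L)/\tau\le C\Delta$, except with probability $e^{-2L}$. ∎

Now condition on the set of exceptional sketches, on all levels in them, and on the frozen bits of $\sigma$. These data determine whether the statements of Lemma 2 hold, and we suppose that they do.

Under this conditioning the ordinary sketches are independent. Each has the law of one sketch conditioned on being ordinary, and this law is invariant under permutations of the candidates. The free bits are uniform and independent of the sketches. An ordinary sketch has probability at least $c$, so the bound in Lemma 1(c) remains valid with a larger $C$.

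No free candidate is exposed in an exceptional sketch, and $x$ has no effect on an ordinary one. Therefore

$$
Z(D)=A+W(\sigma),\qquad Z(D\cup\{x\})=A+a+W(\sigma),\qquad 0\le a\le C\Delta, \tag{5}
$$

where $A$ and $a$ are now constants and $W(\sigma)=\sum_{j\text{ ordinary}}z_j(D(\sigma))$.

#### 5.3.2 A Reversible Move

Set

$$
r=2\lceil L\rceil,\qquad G=\lceil C_2r/\varepsilon^2\rceil,\qquad b=\lfloor u/(2G)\rfloor,\qquad s=\sqrt{\lambda b}.
$$

We choose $C_2\ge16e$ large first, and $C_*$ afterwards. Since $G\le8C_2L/\varepsilon^2$, (4) gives $b\ge u/(4G)$. Hence

$$
\lambda u\le4Gs^2,\qquad s^2\ge\frac{C_*}{32C_2}\,\Delta^2. \tag{6}
$$

So $s/\Delta$ is as large as we wish. From $b=s^2/\lambda$, $\Delta\ge\lambda$ and $\Delta^2\ge\lambda L$, we also get $b\ge\max(s,r)$.

Fix $b$ disjoint groups of $G$ free indices each. Let the random set $I$ contain one uniform index from each group, chosen independently. Let $\sigma^I$ be $\sigma$ with the bits in $I$ flipped. Define

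$$
d_j(I)=z_j(D(\sigma^I))-z_j(D(\sigma)),\qquad M_k=\Pr_I\big[W(\sigma^I)-W(\sigma)=k\big].
$$

In Lemmas 3–6, $\sigma$ is fixed. Thus $M_k$ is a function of the ordinary sketches, and we write $\mu_k=\mathbb EM_k$.

**Lemma 3.** *Fix sets $I_1,\dots,I_p$ of free indices, and suppose that $U$ indices lie in exactly one of them. For an ordinary sketch and any fixed signs, $X=\sum_l\pm d(I_l)$ satisfies $|\mathbb Ee^{itX}|\le e^{-cUt^2/N}$ for $|t|\le\pi$.*

*Proof.* If $K\cup B$ is flat over $K$, then $X=0$. This has probability at least $c$.

Now take one of the $U$ indices. Suppose that its candidate not selected by $\sigma$ has level $n$, and that the rest of $K\cup B$ is flat over $K$. Then $|X|=1$ and $Q=2$. These $U$ events are disjoint, and each has probability at least $c/N$.

All of these events imply that the sketch is ordinary, so the conditioning only increases their probabilities. For an independent copy $X'$, we obtain $\Pr[|X-X'|=1]\ge cU/N$. Hence

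$$
|\mathbb Ee^{itX}|^2=\mathbb E\cos\big(t(X-X')\big)\le1-cUt^2/N. \qquad∎
$$

**Lemma 4.** *The number $\mu_k$ does not depend on $\sigma$, and $\mu_k=\mu_{-k}$. Moreover, $\mu_k\ge c/s$ whenever $|k|\le cs$.*

*Proof.* By the symmetry among candidates, the law of $d_j(I)$ is symmetric about zero and depends on neither $\sigma$ nor $I$. So $(\mu_k)$ is the law of a sum of independent copies of $d=d_j(I)$, one for each ordinary sketch.

We have $|d|\le\Gamma$, and $d=0$ unless one of the $2b$ candidates indexed by $I$ is exposed. Lemma 1(c) gives $\mathbb Ed^2\le Cb/N\le C/G\le1/2$. In particular $\Pr[d=0]\ge1/2$, so the characteristic function of $d$ is nonnegative.

The sum therefore has variance at most $Cs^2$. By Lemma 3, its characteristic function lies in $[0,e^{-cs^2t^2}]$. Fourier inversion shows that $\mu_0=\max_k\mu_k$, and this maximum is at least $c/s$ by Chebyshev's inequality. Inversion also gives

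$$
|\mu_k-\mu_0|\le\int_{-\pi}^{\pi}|kt|\,e^{-cs^2t^2}\,dt\le C|k|/s^2. \qquad∎
$$

#### 5.3.3 Concentration of the Move Probability

Split the ordinary sketches into two sets $J_1,J_2$, each of size at least $cm$. We let one half supply smoothness while the other fluctuates.

**Lemma 5.** *For every fixed complex function $g$ of $I$, and for $|t|\le\pi$,*

$$
\Big\|\mathbb E_I\Big[g(I)\,e^{it\sum_{j\in J_2}d_j(I)}\Big]\Big\|_r\le\mathbb E_I|g|\cdot e^{-cs^2t^2}+\frac{\max|g|}{Gs^2}.
$$

*Proof.* Since $r$ is even, we can expand the $r$th moment using independent copies $I_1,\dots,I_r$ of $I$. Let $U$ be the number of indices in exactly one copy. Lemma 3 bounds the moment by

$$
\mathbb E_{I_1,\dots,I_r}\Big[\prod_{l}|g(I_l)|\;e^{-c\lambda Ut^2}\Big].
$$

Tuples with $U\ge rb/2$ contribute at most $(\mathbb E_I|g|)^re^{-crs^2t^2}$.

Reveal the $rb$ chosen indices one at a time. Each repeats an earlier one with conditional probability at most $r/G$. If $U<rb/2$, there are at least $rb/4$ repeats. This has probability at most $2^{rb}(r/G)^{rb/4}=(16r/G)^{rb/4}$.

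Finally, $16r/G\le1/e$, and $b\ge\max(r,s)$ is large. So

$$
(16r/G)^{b/4}\le(16r/G)\,e^{1-b/4}\le1/(Gs^2).
$$

Taking $r$th roots proves the lemma. ∎

**Lemma 6.** *For every integer $k$, $\|M_k-\mu_k\|_r\le C\sqrt{r/G}\,/s$.*

*Proof.* Write $M=M_k$, and let $\mathbb E_1,\mathbb E_2$ average over $J_1,J_2$. We have

$$
M-\mathbb EM=(M-\mathbb E_1M)+\mathbb E_1(M-\mathbb E_2M).
$$

By Jensen's inequality and the symmetry between the halves, it suffices to bound $\|M-\mathbb E_1M\|_r$.

Resample a sketch $j\in J_1$, and mark its new quantities with a prime. By Fourier inversion,

$$
M-M^{(j)}=\frac1{2\pi}\int_{-\pi}^{\pi}e^{-itk}\,\mathbb E_I\Big[g_t(I)\,e^{it\sum_{l\in J_2}d_l(I)}\Big]\,dt,
$$

where

$$
g_t(I)=\big(e^{itd_j(I)}-e^{itd_j'(I)}\big)\,e^{it\sum_{l\in J_1\setminus\{j\}}d_l(I)}.
$$

Put $\xi_j=R_j\Gamma_j$. Then $|d_j(I)|\le\Gamma_j\le\xi_j$. Also $d_j(I)=0$ unless $I$ contains an index with a candidate exposed in sketch $j$, which has probability at most $R_j/G$. Therefore

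$$
\mathbb E_I|g_t|\le|t|(\xi_j+\xi_j')/G,\qquad \max|g_t|\le\pi(\xi_j+\xi_j').
$$

Fix the sketches in $J_1$ and their resampled copies. By Lemma 5 and integration in $t$, the $r$-norm of $M-M^{(j)}$ over $J_2$ is at most $C(\xi_j+\xi_j')/(Gs^2)$.

Apply (2) conditionally on $J_2$ and average over $J_2$. Then use the triangle inequality for the $(r/2)$-norm over $J_2$. This gives

$$
\|M-\mathbb E_1M\|_r^2\le\frac{Cr}{G^2s^4}\,\Big\|\sum_{j\in J_1}\xi_j^2\Big\|_{r/2}.
$$

In an ordinary sketch, $\xi_j^2\le Q_j^3\le Q_0^3$, and Lemma 1(c) gives $\mathbb E\xi_j^2\le Cu/N$. By (3), the last norm is at most $C\lambda u+rQ_0^3$. Moreover, $rQ_0^3\le CL(1+\lambda)\le C\lambda u$ by (1). Using $\lambda u\le4Gs^2$, we conclude that $\|M-\mathbb E_1M\|_r^2\le Cr/(Gs^2)$. ∎

### 5.4 Finding $N_0$

We can now prove the two privacy theorems.

**Theorem 1 (public hash function).** *There is an absolute constant $C_*$ with the following property. Let $0<\varepsilon\le1$, $0<\delta\le1/4$, $0\le u\le N$ and $w\ge\log_2N+4$. Suppose that (1) holds, or that $N\ge C_*m/\delta$. Then every $u$-ambiguous set $D$ of size $N$, independent of $H$, satisfies*

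$$
\big(H,\,Z(D)\big)\ \approx\ \big(H,\,Z(D\cup\{x\})\big).
$$

*Proof.* Suppose first that $N\ge C_*m/\delta$. Apply Lemma 1(c) with $K=D$ and $B=\{x\}$. The two releases differ with probability at most $C\lambda\le\delta$, which proves the claim.

Now assume (1). It suffices to treat a single component of the mixture. If $u>N/2$, we condition on all but $\lfloor N/2\rfloor$ of the bits, which costs a factor of at most 3 in $C_*$. So Section 5.3 applies. Condition as in Section 5.3.1, and take $a$ from (5).

By (6) and Lemma 4, $\mu:=\mu_a=\mu_{-a}\ge c/s$. Put $\eta=\varepsilon/3$. For large $C_2$, Lemma 6 gives

$$
\|M_{\pm a}/\mu-1\|_r\le C\sqrt{r/G}\le\eta/e .
$$

This holds for each $\sigma$, hence also for random $\sigma$. Since $(v-\eta)_+\le v^r/\eta^{r-1}$ for $v\ge0$,

$$
\mathbb E\big(|M_{\pm a}/\mu-1|-\eta\big)_+\le\eta e^{-r}. \tag{7}
$$

For fixed $H$, the map $(\sigma,I)\mapsto(\sigma^I,I)$ preserves the distribution. Therefore, for every event $\mathcal S$,

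$$
\mathbb E\big[\mathbf 1\{(H,W+a)\in\mathcal S\}\,M_a\big]=\mathbb E\big[\mathbf 1\{(H,W)\in\mathcal S\}\,M_{-a}\big].
$$

Let $p_1=\Pr[(H,W+a)\in\mathcal S]$ and $p_0=\Pr[(H,W)\in\mathcal S]$. Dividing by $\mu$ and using (7), we get

$$
(1-\eta)p_1-\eta e^{-r}\le(1+\eta)p_0+\eta e^{-r}.
$$

Hence $p_1\le e^\varepsilon p_0+e^{-r}\le e^\varepsilon p_0+\delta/4$. The same holds with $p_0$ and $p_1$ exchanged. Averaging over the conditioning and adding the failure probability $3\delta/4$ of Lemma 2 completes the proof. ∎

**Theorem 2 (leaked hash values).** *Under the assumptions of Theorem 1 on $\varepsilon,\delta,m,N,u,w$, the protocol is $(\varepsilon,\delta)$-differentially private at cardinality $N$ under $N-u$ leaks.*

*Proof.* Fix $D$, $x$ and an ordered subset $K\subseteq D$ of size $N-u$. Define the *basic view* to consist of the release and the hash values of $K\cup\{x\}$.

A simulator holding the basic view answers the $i$th new query in $D$ with the hash values of the $i$th element of $K$. It answers a query to $x$ truthfully, and any other new query with fresh random values.

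Fix the adversary's coins. A transcript then determines which elements were queried. The release is a symmetric function of the independent, identically distributed hash vectors of $D$. So the probability of the transcript is unchanged if the queried elements of $D$ are relabelled as the first elements of $K$. The simulation is therefore exact, with or without $x$.

Now pair each element of $D\setminus K$ with a new decoy element to form a $u$-ambiguous set. Whatever $\sigma$ is, the selected candidates have fresh independent hash values. The basic view thus has the same law as a projection of the view in Theorem 1, and the result follows by post-processing. ∎

**Corollary 1.** *Let $0<\gamma\le1$, $u\ge\gamma N$ and $m\ge16C_*L^3/(\gamma\varepsilon^2)$, with $\varepsilon,\delta,w$ as in Theorem 1. Then the conclusions of Theorems 1 and 2 hold whenever*

$$
N\ \ge\ N_0:=\frac{2\sqrt{C_*\,mL/\gamma}}{\varepsilon}.
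$$

*Proof.* We have $\lambda u\ge\gamma m$ and $\Delta^2\le2\lambda^2+8L^2$. The bound on $N$ gives $2C_*L\lambda^2/\varepsilon^2\le\gamma m/2$, and the bound on $m$ gives $8C_*L^3/\varepsilon^2\le\gamma m/2$. Together they imply (1). ∎

## 6 Lower Bounds

Our attacks use only the basic view from the proof of Theorem 2. It is available to an adversary with $N-u$ non-adaptive leaks, and also to one who sees $H$ and knows $K$ in Definition 2. The lower bound thus applies to both models.

**Lemma 7.** *Suppose that two views satisfy $\approx$, with $\varepsilon\le1$. Let $\Phi^0$ and $\Phi^1$ be the values of a nonnegative function on the two views. If $\mathbb E\Phi^1\ge e^{2\varepsilon}\mathbb E\Phi^0>0$, then $\mathbb E(\Phi^1)^2\ge\varepsilon^2(\mathbb E\Phi^1)^2/(4\delta)$.*

*Proof.* Let $P^0,P^1$ be the two laws. The measure $(P^1-e^\varepsilon P^0)_+$ has mass at most $\delta$ and is dominated by $P^1$. By Cauchy–Schwarz,

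$$
\tfrac\varepsilon2\,\mathbb E\Phi^1\le\mathbb E\Phi^1-e^\varepsilon\mathbb E\Phi^0\le\sqrt{\delta\,\mathbb E(\Phi^1)^2}. \qquad∎
$$

**Theorem 3.** *There is an absolute constant $c_*>0$ such that the following hold whenever $\delta\le c_*$, $\delta^{c_*}\le\varepsilon\le1$ and $N\ge1/c_*$.*

*(a) Suppose that $1\le u\le N/2$, $\lambda\ge\delta^{c_*}$ and $w\ge\log_2N+\sqrt L$. If the two basic views satisfy $\approx$, then $\lambda u\ge c_*L\Delta^2/\varepsilon^2$.*

*(b) Suppose that $m\ge L$. If $Z(D)\approx Z(D\cup\{x\})$, then $N\ge c_*\sqrt{mL}/\varepsilon$.*

*Proof.* We choose $c_*$ last, so $L$ and $N$ are as large as we wish, and $\varepsilon^2/4\ge\delta^{1/4}$.

**The test.** Let $X_j^0=z_j(D)-\beta_j$ and $X_j^1=z_j(D\cup\{x\})-\beta_j$, where $\beta_j$ is a baseline known to the adversary. Then $X_j^0\le X_j^1$. For $0<\theta\le1$, define

$$
g_j=\ln\frac{\mathbb Ee^{\theta X_j^1}}{\mathbb Ee^{\theta X_j^0}}\ge0,\qquad v_j=\frac{\operatorname{Var}(e^{\theta X_j^1})}{(\mathbb Ee^{\theta X_j^1})^2}.
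$$

Apply Lemma 7 to $\Phi^i=\exp(\theta\sum_jX_j^i)$. Since $\mathbb E(\Phi^1)^2/(\mathbb E\Phi^1)^2=\prod_j(1+v_j)$, we get

$$
\sum_jg_j\ge2\varepsilon\quad\Longrightarrow\quad\sum_jv_j\ge L/2. \tag{8}
$$

We also need a conditional form of (8). Call a sketch *marked* if it satisfies some fixed condition on the leaked levels. Suppose that exactly $h$ sketches are marked with probability at least $\delta^{1/4}$, and multiply $\Phi^i$ by the indicator of this event. Given the marked set, the sketches remain independent, and the second-moment ratio gains a factor of at most $\delta^{-1/4}$. So (8) still holds, with $g_j,v_j$ computed conditionally on any one marked set of size $h$.

Below, $C_3$ denotes a sufficiently large absolute constant.

**Part (b).** Take $\beta_j=n$ and $\theta=C_3\varepsilon/\lambda$. If $\theta>1$, then $N>m/(C_3\varepsilon)\ge\sqrt{mL}/(C_3\varepsilon)$ and we are done. So let $\theta\le1$.

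With probability at least $c/N$, the set $D$ is flat over itself and $x$ has level $n$. In that event $X_j^0=0$ and $X_j^1=1$. Lemma 1(b) gives $\mathbb Ee^{\theta X_j^0}\le C$, so $g_j\ge c\theta/N$ and $\sum_jg_j\ge2\varepsilon$.

By Lemma 1(a), $\mathbb Ee^{\theta X_j^1}\ge c$. By Lemma 1(b), $\mathbb E(e^{\theta X_j^1}-1)^2\le C\theta^2$. Hence $v_j\le C\theta^2$. Now (8) gives $Cm\theta^2\ge L/2$, which proves (b).

**Part (a).** Take $\beta_j=z_j(K)$ and $B=(D\setminus K)\cup\{x\}$. Then $0\le X_j^0\le X_j^1=\Gamma_j$. Lemma 1(c) gives

$$
\mathbb Ee^{\theta X_j^0}\le C,\qquad v_j\le\mathbb E(e^{\theta\Gamma_j}-1)^2\le C\theta^2u/N. \tag{9}
$$

*Case 1: $\lambda>L/128$.* Take $\theta=C_3\varepsilon/\lambda\le1$. As in part (b), now with $D$ flat over $K$, we have $g_j\ge c\theta/N$. By (8) and (9), $\lambda u\ge cL\lambda^2/\varepsilon^2$. This suffices, because $\Delta\le C\lambda$ in this case.

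*Case 2: $\lambda\le L/128$.* We first show that $m\ge cL$, using the attack of [12]. The adversary can check whether the release is less than $Z(K\cup\{x\})$. This is impossible when $x$ is present. When $x$ is absent, it happens if $D$ is flat over $K$ in every sketch and $\ell_1(x)=n$. Therefore

$$
\delta\ge c^m/N=c^m\lambda/m\ge(c/2)^m\delta^{c_*},
$$

and so $m\ge cL$.

Put $k=\lceil\sqrt\Lambda\rceil$ and $h=\lfloor c_1L/\Lambda\rfloor$, where $c_1$ is a small absolute constant. Then $h\le m$. From $L/\lambda\le CN$ we get $k\le N/4$.

From $\Lambda\le\ln(e+L)+c_*L$ we see that $\Lambda/L$ is as small as we wish. Hence $h\ge C_3$ and $k\le\sqrt L$, so that $n+k\le w-3$. In this case $\Delta\le3L/\sqrt\Lambda\le Chk$.

Mark a sketch if $x$ has level $n$ and $K$ occupies exactly the cells $\{0,\dots,n+k-1\}\setminus\{n\}$. Let $p\le8/N$ be the probability of a mark. There are at least $(N/4)^{k-1}$ ways to choose one occupant in $K$ for each of the cells $n+1,\dots,n+k-1$. Requiring the rest of $K$ to be flat over itself makes these choices disjoint events, and gives $p\ge c2^{-k^2}/N$.

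Since $k^2\le4\Lambda$, $h\le L$ and $L/\lambda\le e^\Lambda$, we have $mp/h\ge e^{-C\Lambda}$. For small $c_1$, exactly $h$ sketches are therefore marked with probability at least

$$
(mp/h)^h(1-p)^m\ge e^{-C\Lambda h-16\lambda}\ge\delta^{1/4}.
$$

Take $\theta=C_3\varepsilon/(hk)$, so that $\theta k\le1$. In a marked sketch, $X_j^1=k+T$, where $T$ is the length of the run of cells from $n+k$ onwards that $D\setminus K$ occupies. The mark does not involve $D\setminus K$, so

$$
\Pr[T\ge t]\le16^t\,2^{-t(t-1)/2}.
$$

Consequently $\mathbb Ee^{\theta X_j^1}\le C$ and $v_j\le C\theta^2$. With probability at least $c$, the set $D\setminus K$ misses cell $n$, and then $X_j^0=0$ while $X_j^1\ge k$. So $g_j\ge c\theta k$ in each marked sketch, and $\sum_jg_j\ge2\varepsilon$.

In an unmarked sketch, the bound on $v_j$ in (9) at most doubles, because $p\le1/2$. The conditional form of (8) now yields

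$$
L/2\le C\theta^2(h+\lambda u).
$$

Since $\theta^2h\le C_3$ and $L$ is large, $\lambda u\ge cL(hk)^2/\varepsilon^2\ge cL\Delta^2/\varepsilon^2$. ∎

Within its range, Theorem 3(b) shows that leaking half of the set changes the optimal threshold by at most a constant factor, once $m\ge CL^3/\varepsilon^2$. Theorem 3(a) shows that this assumption on $m$ is needed. To see this, let $N=\Theta(\sqrt{mL}/\varepsilon)$ and $m=L^3/(\rho\varepsilon^2)$. Then $L/\lambda=\Theta(\sqrt\rho)$, and part (a) gives $\rho=O(\ln(e+\rho))$. Hence $\rho=O(1)$.

## 7 Conclusion and Future Work

The noise-free privacy of the FM estimate does not require a completely secret hash function. Under condition (1), it is enough that $u$ elements keep their hash values hidden, or that $u$ records each keep one independent bit of uncertainty. In the range of Theorem 3(a), this condition is optimal up to a constant factor.

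The constants in our proofs are large, and we do not claim to improve the numerical tables of [8] at specific parameters. Practical constants are the main open problem. Other open cases are the exact requirement on $m$ when fewer than half of the elements leak, repeated releases under one key, and sketches such as HyperLogLog that send each element to a single register.
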